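\documentclass[letterpaper,10pt,onecolumn]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Test}{\mathrm{Test}}

\begin{document}
\title{A Monitored Kiefer-Wolfowitz Algorithm is Minimax Optimal for a Class of Non-Stationary Bandit Problems, and Adaptation Costs $(\ln T)^{1/4+o(1)}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study bandit problems on a convex body in $\mathbb{R}^d$ whose mean reward function is piecewise constant in time, with at most $\Delta$ episodes in $T$ steps. The functions satisfy a concavity-like condition but need not be concave, and the noise only has bounded variance. Singh and Banerjee bounded the regret of a sliding-window Kiefer-Wolfowitz (KW) algorithm for this problem by $O(\Delta^{1/3}T^{2/3})$. We show that for all $2\le\Delta\le T$ the minimax regret is, up to constant factors,
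\[
\min\Big\{T,\ \sqrt{d\,\big(d+\ln\ln(16T/\Delta)\big)\,\Delta T}\Big\},
\]
and that a KW algorithm equipped with change tests attains it. We also determine the exponent of the price of not knowing $\Delta$. For fixed $d$, the best factor within which one algorithm can be minimax for all $\Delta$ is $(\ln T)^{1/4+o(1)}$. Both lower bounds hold for quadratic rewards that are fixed before play begins.
\end{abstract}

\section{Introduction}
In a continuum-armed bandit problem~\cite{agrawal}, a player repeatedly picks a point of a set $\cD\subset\mathbb{R}^d$ and earns a noisy value of an unknown function at that point. If the function is roughly quadratic near its maximizer, then perturbing the current guess has a cost, and yields information about the slope, that are both proportional to the squared size of the perturbation. Balancing the two gives regret of order $\sqrt T$.

Suppose now that the horizon consists of $\Delta$ episodes, each with its own function. A player who is told when the episodes begin can restart each time and suffer regret of order $\sqrt{\Delta T}$. This paper asks how much more is lost when the times of the changes are hidden, and how much more when their number is hidden too. Both losses turn out to be unbounded factors. The reason is that a move of the maximizer can have any of about $\ln T$ orders of magnitude, each of which becomes visible on its own time scale, and the player cannot afford to watch all of these scales closely.

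\section{Kiefer-Wolfowitz Algorithm}
Let $\cD$ be compact and convex with non-empty interior. After a translation and a scaling, $\cD$ has diameter $1$ and contains the ball of radius $r\le 1/2$ about the origin.

The KW algorithm~\cite{kw} performs gradient ascent with finite differences of noisy rewards in place of gradients. We take the differences along random directions, as in~\cite{fkm}. A \emph{probe at $x\in\cD$ with intensity $u\in(0,1]$} draws $U$ uniformly from the unit sphere and plays the two points
\[
x^\pm=(1-\sqrt u)\,x\pm\sqrt u\,rU
\]
at consecutive times. Both points lie in $\cD$, within distance $\sqrt u$ of $x$. From the rewards $F^\pm$, the probe returns
\[
Y=\frac{d}{2r\sqrt u}\,(F^+-F^-)\,U .
\]
A KW step with step-size $\beta$ replaces $x$ by the Euclidean projection of $x+\beta Y$ onto a given closed convex subset of $\cD$.

\section{Past Works and Contributions}
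For a fixed function, Cope~\cite{cope} showed that KW attains the optimal order $\sqrt T$, and Shamir~\cite{shamir} proved a lower bound of order $d\sqrt T$ for quadratics. Singh and Banerjee~\cite{sb} allowed $\Delta$ episodes, with functions from essentially Cope's class. With tuning that depends on $\Delta$, they state bounds of order $T(\Delta/T)^{1/3}$ for a sliding window and $T(\Delta/T)^{1/(2+\alpha)}$, $\alpha\in(0,1)$, for a fixed step-size.

Sharper results are known for smooth, strongly concave rewards. Besbes, Gur and Zeevi~\cite{bgz} found the minimax rate under a variation budget. Wang~\cite{wang} attained it up to logarithms without knowing the budget, using the reduction of Wei and Luo~\cite{wl}, which also adapts to the number of changes at a polylogarithmic cost. Closest to our work, Liu et al.~\cite{liu} prove an upper bound $(d\sqrt{\Delta T}+d^2\Delta)\,\mathrm{polylog}(T)$ for known $\Delta$ and sub-Gaussian noise, and a lower bound of order $d\sqrt{\Delta T}$. Their upper bound counts only the switches of the comparator, and in that respect is more general than ours. For finitely many arms, adaptation up to logarithms was achieved in~\cite{ago} for stochastic rewards and in~\cite{zhang} against an oblivious adversary. The impossibility result of~\cite{mz} uses an adversary that reacts to the player. These works do not determine whether any logarithmic loss is necessary in the present problem.

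Our contributions are the following.
\begin{enumerate}
\item Theorem~\ref{thm:known} gives the minimax regret up to constants, jointly in $T$, $\Delta$ and $d$. The upper bound needs no concavity, second derivatives or light tails. The lower bound shows that, in fixed dimension, the rate $\sqrt{\Delta T}$ is unattainable even with a single change.
\item Theorem~\ref{thm:unknown} shows that, in fixed dimension, not knowing $\Delta$ costs a factor $(\ln T)^{1/4+o(1)}$. Here the upper and lower bounds differ by a power of $\ln\ln T$, and we do not determine the dependence of this factor on $d$.
\end{enumerate}

Several tools are borrowed. Randomly scheduled checks at many scales, combined with restarts, come from~\cite{ago,wl}. Our test is a directional median of means, as in~\cite{lm}. The lower bound combines the second moment method for mixtures~\cite{is}, a stopping argument of Calder\'on--Zygmund type, and a pigeonhole argument over scales in the spirit of~\cite{farrell,cl}. Iterated logarithms are also known to govern offline change-point problems~\cite{ghz,lgs}.

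\section{Non-stationary Function Maximization and Regret}
A sequence $f_1,\dots,f_T$ from a class $\mathcal C$ is fixed in advance. An \emph{episode} is a maximal interval of times on which $f_s$ does not change. At time $s$, a possibly randomized allocation rule $\cA$, which knows $T$, chooses $X_s\in\cD$ and observes a reward $F_s$. Given the past and $X_s$, the reward has a law $G(\cdot\,;X_s,f_s(X_s))$ with mean $f_s(X_s)$. Writing $\theta(f)$ for the maximizer of $f$, the regret is
\[
\E\sum_{s=1}^T\big[f_s(\theta(f_s))-f_s(X_s)\big].
\]
Every evaluation takes one time step and is charged, including those made for finite differences. (The analysis in~\cite{sb} charges only the iterates.)

Let $\cR(T,\Delta,\cA)$ be the supremum of the regret over sequences with at most $\Delta$ episodes and over admissible laws $G$. The minimax regret and the price of adaptation are
\[
\cR^\star(T,\Delta)=\inf_{\cA}\cR(T,\Delta,\cA),\qquad
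\mathcal P(T)=\inf_{\cA}\max_{1\le\Delta\le T}\frac{\cR(T,\Delta,\cA)}{\cR^\star(T,\Delta)} .
\]

\section{Assumptions on the Function Class $\mathcal C$}
Fix known constants $0<K_1\le K_2$ and $\sigma>0$. We keep two of the conditions of~\cite{cope,sb}, and ask for one derivative instead of three.

\begin{condition}\label{c1}
$\mathcal C$ consists of all continuously differentiable $f:\cD\to\mathbb{R}$ with a maximizer $\theta=\theta(f)$ such that, for all $x\in\cD$,
\[
\langle\nabla f(x),\theta-x\rangle\ge K_1\|x-\theta\|^2,\qquad \|\nabla f(x)\|\le K_2\|x-\theta\| .
\]
\end{condition}

\begin{condition}\label{c2}
The admissible laws $G$ are those with variance at most $\sigma^2$.
\end{condition}

Integrating along a segment gives
\begin{equation}\label{eq:qb}
0\le f(\theta)-f(x)\le \tfrac{K_2}{2}\|x-\theta\|^2\le\tfrac{K_2}{2}.
\end{equation}
The symbols $c$, $C$ and $T_0$ denote positive constants that depend only on $K_1,K_2,\sigma,r$. We also set
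\[
K_0=\frac{K_2^2+2\sigma^2}{4r^2}\ge K_2^2,\qquad A=\Big(\frac{80K_2}{K_1}\Big)^2,
\]
and let $d_0$ be the least power of two with $d_0\ge 4K_0d/K_2^2$.

\section{A Monitored Kiefer-Wolfowitz Algorithm for Non-stationary Bandit Optimization}
The algorithm, denoted $MKW$, has as parameters an integer $J\ge1$ and powers of two $\kappa,\ell$ that satisfy
\begin{equation}\label{eq:par}
\kappa\ge A^3,\qquad \ell\ge d+\ln(\kappa(J+1))+3 .
\end{equation}
Put
\[
N=32d_0\ell,\qquad \delta=e^{-2\ell}\le\frac{e^{-8}}{\kappa^2(J+1)^2}.
\]

\subsection{Testing a point}
Let $u\le\epsilon\le1$ be powers of $1/4$ and let $w\ge1$ be an integer. The procedure $\Test(u,\epsilon,w)$ takes $wN/(u\epsilon)$ probes of intensity $u$ at a point $z$, and splits them into $32w\ell$ groups of size $d_0/(u\epsilon)$. Fix a $1/2$-net $\mathcal V$ of the unit sphere with $|\mathcal V|\le5^d$. The test is \emph{positive} if, for some $v\in\mathcal V$, more than half of the group means $\bar Y$ satisfy $\langle\bar Y,v\rangle>3K_2\sqrt\epsilon$. We make no attempt to reduce the cost of this computation.

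\subsection{Stages}
The algorithm runs in stages. The \emph{state} of a stage consists of a level $m\in\{0,\dots,J\}$ and a center $z\in\cD$. The first state is $(0,0)$. Define
\[
h_m=4^{-m},\qquad n_m=\kappa N/h_m^2,\qquad a_m=n_mh_m=\kappa N4^m .
\]
Within a stage we drop the index $m$, and we write $\epsilon_j=4^jh$ for $0\le j\le m$.

A stage has at most $n$ \emph{cycles} $t=1,2,\dots$. A cycle has four \emph{slots}, each of two time steps. A slot holds one probe, or plays $z$ twice if no probe is requested. For a power of two $L\le n$, a \emph{block} of length $L$ is a set of cycles $\{kL+1,\dots,(k+1)L\}\subset[1,n]$. The slots are used as follows.

\emph{Learning (slot 1).} Starting from $x_1=z$, make one KW step per cycle, with intensity $h/A$, fixed step-size
\[
\beta=\frac{K_1h^2}{3200AK_0d^2},
\]
and projection onto $\{x\in\cD:\|x-z\|^2\le Ah\}$. All probes in the other slots are made at $z$.

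\emph{Screening (slots 2 and 3).} Slot 2 always holds a probe of intensity $h$. For each $0\le j\le m$, the screening blocks of scale $j$ are the blocks of length $4N/(h\epsilon_j)$. There are at most $\kappa4^j$ of them. Each applies the \emph{pilot} $\Test(h,\epsilon_j,1)$ to the slot-2 probes of its first quarter. If the pilot is positive, the block runs the \emph{confirmation} $\Test(\epsilon_j,\epsilon_j,j+1)$. For this it uses slot 3 of those cycles in its second half that are odd multiples of $2^j$. There are $2^jN/\epsilon_j^2$ such cycles, which is enough, and different scales never request the same cycle.

\emph{Spot checks (slot 4).} For $0\le i\le j\le m$, let $L_{j,i}$ be the least power of two with $L_{j,i}\ge2(i+2)N/\epsilon_j^2$. Then $L_{j,i}\le4(i+2)N/\epsilon_j^2\le n$. The spot blocks of type $(j,i)$ have scale $j$ and length $L_{j,i}$. At the start of the stage, each is independently declared \emph{active} with probability
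\[
p_{j,i}=\frac{L_{j,i}}{n}\cdot\frac{\kappa4^i}{64(J+1)} .
\]
The expected number of active blocks of type $(j,i)$ is thus at most $\kappa4^i/(J+1)$, and
\begin{equation}\label{eq:load}
\sum_{j,i}p_{j,i}\le\sum_{i\ge0}\sum_{j\ge i}\frac{(i+2)4^i}{16^{j+1}}=\frac{28}{135}<\frac14 .
\end{equation}
Each cycle is assigned to the shortest active block containing it, if there is one, with ties broken by a fixed order of the types. An active block is \emph{served} if it is assigned at least half of its cycles. A served block uses slot 4 of its assigned cycles to run the pilot $\Test(\epsilon_j,\epsilon_j,1)$ and then, if the pilot is positive, the confirmation $\Test(\epsilon_j,\epsilon_j,i+1)$.

\emph{End of the stage.} A block of either kind \emph{rings} if it runs a confirmation and the result is positive. The stage then stops at the end of the current cycle, and the next state is $(0,0)$. If no block rings in $n$ cycles, the next state is $(m+1,x_{n+1})$ when $m<J$, and $(0,0)$ when $m=J$.

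\subsection{Trade-off in choosing $\ell$ and $\kappa$}
The following informal account may help in reading the proofs. Pilots need only be reliable enough to make needless confirmations cheap at $J+1$ scales. This asks for $\ell\gtrsim\ln J$, which is the source of the iterated logarithm.

In units of $N/h$, a stage spends about $\kappa$ on exploration. If it meets $\nu$ episodes, screening limits the unnoticed loss to about $\nu$. Spot checks do better when $\nu$ is large, but they share their budget among $J+1$ scales and so help only when $\nu\gtrsim J$. Relative to the target $\sqrt{Nn\nu}$, which is $\sqrt{\kappa\nu}$ in these units, we lose a factor $\sqrt\kappa$ at $\nu=1$ and a factor $\sqrt{J/\kappa}$ at $\nu=J$. The choice $\kappa\approx\sqrt J$ makes both equal to $J^{1/4}$.

\section{Preliminary Results for the Stationary Case, $f_s\equiv f$}
In this section all the probes concerned sample one function $f\in\mathcal C$, with maximizer $\theta$. Probabilities are conditional on the past.

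\begin{lemma}\label{lem:probe}
Let $Y$ be returned by a probe at $x$ with intensity $u$. Put $\mu=\E Y$ and $\rho=\|x-\theta\|^2$. Then, for every unit vector $v$,
\[
\|\mu\|\le K_2(\sqrt\rho+\sqrt u),\qquad
\langle\mu,\theta-x\rangle\ge\frac{K_1}{4}\rho-\frac{K_2^2}{K_1}u,\qquad
\E\langle Y,v\rangle^2\le\frac{K_0d}{u}.
\]
\end{lemma}
\begin{proof}
By the divergence theorem, $\mu=\E\nabla f(y)$, where $y=(1-\sqrt u)x+\sqrt u\,rV$ and $V$ is uniform in the unit ball. Since $\|y-x\|\le\sqrt u$, Condition~\ref{c1} gives the first bound, and also
\[
\langle\nabla f(y),\theta-x\rangle\ge K_1\|y-\theta\|^2-K_2\sqrt u\,\|y-\theta\|\ge\frac{K_1}{2}\|y-\theta\|^2-\frac{K_2^2}{2K_1}u .
\]
The second bound follows from $\|y-\theta\|^2\ge\rho/2-u$ and $K_1\le K_2$. For the third, use $\E[(F^+-F^-)^2\mid U]\le K_2^2+2\sigma^2$ and $\E\langle U,v\rangle^2=1/d$.
\end{proof}

\begin{lemma}\label{lem:test}
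Let $\rho=\|z-\theta\|^2$. The probability that $\Test(u,\epsilon,w)$ is positive is at most $\delta^w$ if $\rho\le\epsilon$, and at least $1-\delta^w$ if $\rho\ge A\epsilon$.
\end{lemma}
\begin{proof}
Fix $v\in\mathcal V$. By Chebyshev's inequality, a group mean satisfies $|\langle\bar Y-\mu,v\rangle|\le K_2\sqrt\epsilon$ except with probability $K_0d/(d_0K_2^2)\le1/4$. By Hoeffding's inequality and a union bound, except with probability $5^de^{-4w\ell}\le\delta^w$, for every $v\in\mathcal V$ more than half of the groups satisfy this inequality. Assume that they do.

If $\rho\le\epsilon$, then $\|\mu\|\le2K_2\sqrt\epsilon$, and the test is negative. If $\rho\ge A\epsilon$, then Lemma~\ref{lem:probe} gives $\|\mu\|\sqrt\rho\ge K_1\rho/8$, so $\|\mu\|\ge10K_2\sqrt\epsilon$. Some $v\in\mathcal V$ then has $\langle\mu,v\rangle\ge5K_2\sqrt\epsilon$, and the test is positive.
\end{proof}

Call a state $(m,z)$ \emph{accurate} for $f$ if $\|z-\theta(f)\|^2\le h_m$. The state $(0,0)$ is always accurate. The \emph{completed stage} is the stage continued for all $n$ cycles, whether or not a block rings. It agrees with the actual stage until the latter stops.

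\begin{lemma}\label{lem:stationary}
Consider a stage of level $m<J$ with $f_s\equiv f$. With probability at least $7/8$, the next state is accurate. If the current state is accurate, then with probability at least $7/8$ the next state is accurate and has level $m+1$.
\end{lemma}
\begin{proof}
We work in the completed stage, with $\rho=\|z-\theta\|^2$. If $\rho>Ah$, the first screening block of scale $0$ rings with probability at least $1-2\delta$, and the next state is then $(0,0)$.

If $\rho\le Ah$, the set onto which KW projects contains $\theta$. By Lemma~\ref{lem:probe}, $e_t=\E\|x_t-\theta\|^2$ satisfies
\begin{equation}\label{eq:rec}
e_{t+1}\le\Big(1-\frac{\beta K_1}{2}\Big)e_t+\frac{2\beta K_2^2u}{K_1}+\frac{\beta^2K_0d^2}{u},
\end{equation}
where $u=h/A$ and $\beta K_1/2<1$. Since $N\ge128K_0d^2/K_2^2$, we have $n\beta K_1/2\ge128\kappa/A^2\ge128A$. Hence
\[
e_{n+1}\le Ahe^{-128A}+\frac{4K_2^2u}{K_1^2}+\frac{2\beta K_0d^2}{K_1u}\le\frac{3h}{1600}.
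\]
By Markov's inequality, $\|x_{n+1}-\theta\|^2\le h/4$ with probability at least $0.99$. On this event the next state is accurate, whether or not a block rings.

Finally, if $\rho\le h$, Lemma~\ref{lem:test} bounds the expected number of ringing blocks by
\[
\sum_j\kappa4^j\delta^{j+1}+\sum_{j,i}\frac{\kappa4^i}{J+1}\,\delta^{i+1}\le4\kappa\delta\le0.01 . \qedhere
\]
\end{proof}

For later comparison, consider KW alone, with projection onto $\cD$, steps indexed by $t\ge d^2$, $u_t=d/\sqrt t$ and $\beta_t=2/(K_1t)$. Then \eqref{eq:rec} gives $te_{t+1}\le(t-1)e_t+Cd/\sqrt t$, so $e_t\le Cd/\sqrt t$. This recovers the familiar stationary bound
\begin{equation}\label{eq:one}
\cR^\star(T,1)\le Cd\sqrt T .
\end{equation}

\section{Regret Analysis of $MKW$ for the Non-Stationary Case}
Fix a sequence with at most $\Delta$ episodes. Set $f_s=f_T$ for $s>T$ and let the last stage that begins by time $T$ run to its end. This can only increase the regret.

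\subsection{Regret of one stage}
Condition on the history before a stage. Call a cycle \emph{mixed} if $f_s$ is not constant on its eight time steps. Partition the cycles $1,\dots,n$ into \emph{pieces}: each mixed cycle is a piece, and the other cycles are grouped into maximal runs with a common function. Put $\rho_t=1$ if cycle $t$ is mixed, and $\rho_t=\|z-\theta(f)\|^2$ if it has the single function $f$. Under the conditioning, these objects are deterministic.

Let $\tau$ be the last cycle of the actual stage. Let $\nu\ge1$ be the number of pieces that meet $[1,\tau]$, and put $\bar\nu=\E\nu$. Note that $\nu-1$ is at most twice the number of changes inside the actual stage.

\begin{lemma}\label{lem:stage}
The expected regret of the stage is at most $Ca\bar\nu$. If $\kappa^2\ge J+1$, it is at most $Ca\sqrt{\bar\nu}$.
\end{lemma}
\begin{proof}
Put $b=N/h$, so that $a=\kappa b$. The points played in slots 1 and 2 are within $C\sqrt h$ of $z$. A probe of intensity $u$ in slot 3 or 4 plays within $\sqrt u$ of $z$. By \eqref{eq:qb}, the regret of the stage is at most
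\begin{equation}\label{eq:dec}
C\,(a+Q+\Sigma),\qquad \Sigma=\sum_{t\le\tau}\rho_t ,
\end{equation}
where $Q$ is the total intensity of those probes in slots 3 and 4, at cycles $t\le\tau$, whose intensity exceeds $\rho_t$.

\emph{Step 1: the cost of testing.} The probes of $\Test(\epsilon_j,\epsilon_j,w)$ have total intensity $w4^{-j}b$. So the pilots of spot blocks contribute to $\E Q$ at most
\[
\sum_{j,i}\frac{\kappa4^i}{J+1}\,4^{-j}b\le2a .
\]
Now take a confirmation probe counted in $Q$, made at cycle $t$ for a block $B$ of scale $j$. There are two cases.

Suppose that $t$ and the first cycle of $B$ lie in the same piece. Then the pilot of $B$ sampled a single function with $\|z-\theta\|^2<\epsilon_j$ and was positive. Given the set of active blocks, this has probability at most $\delta$ for each $B$. These confirmations contribute at most $\delta(J+1)^2a$ for screening blocks and $2\delta(J+1)a$ for spot blocks, hence at most $a$ in total.

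Otherwise $B$ contains a boundary between two pieces that meet $[1,\tau]$. This happens for fewer than $\nu$ blocks of each spot type and of each screening scale. Assign $i=j$ to screening blocks. For each type or scale, the expected number of such blocks that run a confirmation is at most $\min\{\bar\nu,\kappa4^i\}\le2^i\sqrt{\kappa\bar\nu}$. Their contribution is at most
\[
2\sum_{j\ge0}\sum_{i\le j}(i+1)2^i4^{-j}\,b\sqrt{\kappa\bar\nu}\le Ca\sqrt{\bar\nu}.
\]
Altogether, $\E Q\le Ca\sqrt{\bar\nu}$.

\emph{Step 2: a stopping inequality.} Generate the reward at each time from its own independent random seed. In the completed stage, whether a block $B$ rings depends only on the directions and seeds in $B$ and on the activation of blocks contained in $B$. Here we use that a block which meets $B$ and is no longer than $B$ is contained in $B$. Hence disjoint blocks ring independently.

Let $B_1,B_2,\dots$ be deterministic disjoint blocks in increasing order, with ringing probabilities $\pi_1,\pi_2,\dots$. Suppose that $\sum_{t\in B_q}\rho_t\le W\pi_q$ for all $q$. The actual stage reaches $B_q$ only if no earlier one of these blocks rings. So their contribution to $\E\Sigma$ is at most
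\begin{equation}\label{eq:stop}
\sum_qW\pi_q\prod_{q'<q}(1-\pi_{q'})\le W .
\end{equation}

\emph{Step 3: the loss at the center.} Mixed cycles contribute to $\E\Sigma$ at most $\min\{\bar\nu,n\}\le\sqrt{n\bar\nu}\le a\sqrt{\bar\nu}$. Fix an integer $k\ge0$. Cycles with $\rho_t<A4^kh$ contribute at most $A4^ka$. On each remaining piece the function is constant, and
\[
A\epsilon_j\le\rho_t<4A\epsilon_j
\]
for a unique $j$ with $k\le j\le m$. We cover these pieces in two ways.

First take $k=0$, and in each remaining piece use all the screening blocks of its scale $j$ that it contains. Such a block has $\sum\rho_t\le16Ab$, and by Lemma~\ref{lem:test} it rings with probability at least $1-2\delta\ge1/2$. So \eqref{eq:stop} applies with $W=32Ab$. The two uncovered ends of a piece contribute at most $32Ab$, and they contribute only if the piece meets $[1,\tau]$. Therefore
\begin{equation}\label{eq:screen}
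\E\Sigma\le C\big(a\sqrt{\bar\nu}+b\bar\nu\big).
\end{equation}
With \eqref{eq:dec} and Step 1, this proves the first claim. It also proves the second when $\bar\nu\le\kappa^2$.

Next take any $k$, and in each remaining piece use all the spot blocks of type $(j,j-k)$ that it contains. Let $L$ be their length. Given that such a block is active, \eqref{eq:load} shows that the expected fraction of its cycles assigned to other blocks is at most $1/4$. It is therefore served with conditional probability at least $1/2$. By Lemma~\ref{lem:test}, it rings with probability at least
\[
\frac{p_{j,j-k}}{4}=\frac{L\epsilon_j}{256(J+1)4^kb}.
\]
It has $\sum\rho_t\le4A\epsilon_jL$, so \eqref{eq:stop} applies with $W=1024A(J+1)4^kb$. The uncovered ends of a piece contribute at most
\[
8A\epsilon_jL\le32A(j-k+2)4^{-j}b\le64A4^{-k}b .
\]
Therefore
\begin{equation}\label{eq:spot}
\E\Sigma\le C\big(a\sqrt{\bar\nu}+(\kappa+J+1)4^kb+4^{-k}b\bar\nu\big).
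\end{equation}
If $\bar\nu>\kappa^2\ge J+1$, choose $k$ with $4^k\le\sqrt{\bar\nu}/\kappa<4^{k+1}$. The right side of \eqref{eq:spot} is then at most $Ca\sqrt{\bar\nu}$.
\end{proof}

\subsection{Summing over stages}
Index the stages that begin by time $T$ by $q$, and let $m_q$ be their levels. There are at most $T$ of them, and whether a stage is among them is known when it begins. We may therefore sum conditional expectations over $q$. A stage of level $m\ge1$ directly follows a full stage of level $m-1$, which lasts $n_m/2$ time steps. Hence
\begin{equation}\label{eq:len}
\sum_{q:\,m_q\ge1}n_{m_q}\le2T .
\end{equation}

\begin{lemma}\label{lem:levels}
For every integer $1\le M\le J$, we have $\E\sum_qa_{m_q}\le4\Delta a_M+10Th_M$.
\end{lemma}
\begin{proof}
Let $\Sigma_-$ and $\Sigma_+$ be the parts of the sum with $m_q<M$ and $m_q\ge M$. By \eqref{eq:len}, $\Sigma_+\le2Th_M$.

Define $\Phi_q=\pm a_{\min\{m_q,M\}}$, with the plus sign exactly when the state of stage $q$ is accurate for the function at its first time step. If $m_q\ge M$, then $\Phi_{q+1}-\Phi_q\ge-2a_M\ge-2a_{m_q}$.

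Let $m_q=m<M$, and suppose first that the function is frozen at the start of the stage. We have $|\Phi_{q+1}|\le4a_m$. By Lemma~\ref{lem:stationary}, the conditional expectation of $\Phi_{q+1}-\Phi_q$ is at least
\[
\tfrac78\cdot4a_m-\tfrac18\cdot4a_m-a_m=2a_m
\]
for an accurate state, and at least $-\tfrac18\cdot4a_m+a_m=a_m/2$ for an inaccurate one.

Couple the frozen and the true runs so that they agree until the next change. They give the same $\Phi_{q+1}$ unless a new episode begins after the first step of stage $q$ and no later than the first step of the true stage $q+1$. This happens for at most $\Delta-1$ stages, and each time the two values differ by at most $2a_M$. Telescoping gives
\[
2a_M\ge\tfrac12\E\Sigma_--2a_M(\Delta-1)-2\E\Sigma_+ .
\]
Thus $\E\Sigma_-\le4\Delta a_M+8Th_M$.
\end{proof}

\begin{lemma}\label{lem:upper}
Let $M=\lfloor\log_{16}(T/(\kappa N\Delta))\rfloor$. Suppose that $J=\max\{1,M\}$, or that $J\ge M$ and $\kappa^2\ge J+1$. Then
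\[
\cR(T,\Delta,MKW)\le C\min\{T,\sqrt{\kappa N\Delta T}\}.
\]
\end{lemma}
\begin{proof}
The bound $CT$ follows from \eqref{eq:qb}, and it suffices when $M\le0$. Let $M\ge1$, and note that $\E\sum_q(\bar\nu_q-1)\le2\Delta$.

If $J=M$, use the first bound of Lemma~\ref{lem:stage} and $a_m\bar\nu\le a_m+a_M(\bar\nu-1)$. Otherwise use its second bound and
\[
a_m\sqrt{\bar\nu}\le a_m+a_m\sqrt{\bar\nu-1}\le a_m+\frac{a_m^2}{a_M}+a_M(\bar\nu-1).
\]
Here $a_m^2/a_M=n_mh_M$, and for $m=0$ this is at most $a_0$. In both cases, \eqref{eq:len} and Lemma~\ref{lem:levels} bound the regret by $C(\Delta a_M+Th_M)\le C\sqrt{\kappa N\Delta T}$.
\end{proof}

\section{Minimax Regret when $\Delta$ is Known}
All our lower bounds use Gaussian noise of variance $\sigma^2$ and quadratics of curvature $K_1$, which belong to $\mathcal C$. Divide rewards by $\sigma$ and multiply actions by $\sqrt{K_1/\sigma}$. In these units the noise is standard normal, $\cD$ contains the ball of radius $r_1=r\sqrt{K_1/\sigma}$ about the origin, and the functions are
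\[
f^\theta(x)=\langle\theta,x\rangle-\tfrac12\|x\|^2,\qquad\|\theta\|\le r_1 .
\]
Playing $x$ costs $\|x-\theta\|^2/2$. The next two lemmas are stated in these units. The first is essentially the bound of~\cite{shamir}, and we include the short proof.

\begin{lemma}\label{lem:assouad}
Every allocation rule has regret at least $c\min\{T,d\sqrt T\}$ on some constant sequence $f_s\equiv f^\theta$.
\end{lemma}
\begin{proof}
Let $\vartheta^2=\min\{r_1^2/d,1/(5\sqrt T)\}$ and $\theta\in\{\pm\vartheta\}^d$. We may assume that the regret is at most $Td\vartheta^2$ for all such $\theta$. Then $\E_\theta\sum_s\|X_s\|^2\le6Td\vartheta^2$.

Flipping the sign of $\theta(i)$ gives a Kullback--Leibler divergence of $2\vartheta^2\E_\theta\sum_sX_s(i)^2$. Its average over $i$ and $\theta$ is at most $12T\vartheta^4\le1/2$. By the inequalities of Pinsker and Jensen, the average total variation distance is at most $1/2$. So for each $s$, the average of $\PP_\theta(X_s(i)\theta(i)\le0)$ is at least $1/4$. The average regret is therefore at least $Td\vartheta^2/8$.
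\end{proof}

The second lemma says that a rule with small stationary regret neglects some time scale, and that changes can be hidden at that scale.

\begin{lemma}\label{lem:hide}
Let $T\ge T_0$, $d\le T^{1/8}$ and $T^{1/2}\le R\le T^{3/4}$. Put $\lambda=\ln T$ and $H=\lfloor\lambda/(40\ln\lambda)\rfloor$, and let
\[
(S,I)=\big(1,\ \tfrac12\ln\lambda\big)\qquad\text{or}\qquad(S,I)=\big(\lfloor H/40\rfloor,\ 1/\ln\lambda\big).
\]
If a rule has regret at most $R$ on $f_s\equiv f^0$, then it has regret at least $SI\,dT/(256R)$ on some sequence with at most $2S$ episodes.
\end{lemma}
\begin{proof}
Let $\PP_0$ be the law under $f_s\equiv f^0$. Since $\E_0\sum_s\|X_s\|^2\le2R$, there is a coordinate vector $v$ such that $x_s=\langle X_s,v\rangle$ satisfies $\E_0\sum_sx_s^2\le2R/d$. Put
\[
h=\frac{16R}{dT},\qquad g=\lceil\lambda\rceil^3,\qquad L_j=\Big\lceil\frac{I}{hr_1^2}\Big\rceil(Sg)^j\quad(0\le j\le H).
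\]
We have $T^{-5/8}\le h\le16T^{-1/4}$. For large $T$ we also have $(Sg)^H\le\lambda^{5H}\le T^{1/8}$, and hence
\begin{equation}\label{eq:range}
L_H\le T,\qquad 4h\le\tfrac12r_1^2T^{-1/8}\le\frac{I}{hL_j}\le r_1^2 .
\end{equation}

\emph{Step 1: a neglected scale.} Let $T'=L_H\lfloor T/L_H\rfloor\ge T/2$. For each $j$, partition $[1,T']$ into consecutive intervals of length $L_j$, called $j$-intervals. These partitions are nested. Call one of these intervals $B$ \emph{heavy} if $\sum_{s\in B}x_s^2>h|B|$. Call it \emph{topmost} if it is heavy and no larger interval containing it is heavy.

Topmost intervals are disjoint, so their total length is at most $h^{-1}\sum_sx_s^2$. Let $\pi_j$ be the probability, under $\PP_0$, that an independently and uniformly chosen $j$-interval is topmost. Then
\begin{equation}\label{eq:pi}
\sum_{j=0}^H\pi_j\le\frac{2R}{dhT'}\le\frac14 .
\end{equation}
Fix $j<H$ with $\pi_j\le1/H$. Put $L=L_j$ and $\vartheta=\sqrt{I/(hL)}$.

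\emph{Step 2: the sequence.} Choose a $(j+1)$-interval $W$ uniformly. Split its $Sg$ $j$-intervals into $S$ consecutive groups $\mathcal G_1,\dots,\mathcal G_S$ of size $g$. Choose $B_i\in\mathcal G_i$ uniformly and independently. Let $f_s=f^{\vartheta v}$ on $B_1\cup\dots\cup B_S$ and at all times after $B_S$, and let $f_s=f^0$ elsewhere. This sequence is drawn before play, and it has at most $2S$ episodes.

Let $E$ be the event that none of $B_1,\dots,B_S$ is heavy. On $E$, by \eqref{eq:range}, each $B_i$ contributes regret at least
\[
\frac12\sum_{s\in B_i}(x_s-\vartheta)^2\ge\frac12\Big(\frac{\vartheta^2L}{2}-hL\Big)\ge\frac{\vartheta^2L}{8}=\frac{I}{8h}.
\]
It now suffices to show that $\PP(E)\ge1/2$, where $\PP$ includes the random choice of the sequence. Indeed, the average regret is then at least $SI/(16h)=SI\,dT/(256R)$.

\emph{Step 3: change of measure.} Let $\xi_s=F_s-f^0(X_s)$. For a $j$-interval $B$ and $s\in B$, define
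\[
\tilde x_s=x_s\,\one\Big\{\sum_{s'\in B,\,s'\le s}x_{s'}^2\le hL\Big\},\qquad
Z_B=\exp\sum_{s\in B}\Big(\vartheta\tilde x_s\xi_s-\frac{\vartheta^2\tilde x_s^2}{2}\Big).
\]
The variable $\tilde x_s$ is determined before $\xi_s$ is drawn, and $\vartheta^2\sum_{s\in B}\tilde x_s^2\le I$. Hence, under $\PP_0$, $Z_B$ has mean $1$ given the history before $B$, and
\begin{equation}\label{eq:mom}
\E_0Z_B^p\le e^{p(p-1)I/2}\qquad(p>1).
\end{equation}
The event $E$ is determined by the end of $B_S$. On $E$, the likelihood ratio of the chosen sequence to $\PP_0$, up to that time, is $\prod_iZ_{B_i}$. Averaging over $B_1,\dots,B_S$ gives
\[
\PP(E\mid W)=\E_0\prod_{i=1}^S(V_i-V_i'),\qquad
V_i=\frac1g\sum_{B\in\mathcal G_i}Z_B,\quad V_i'=\frac1g\sum_{B\in\mathcal G_i}Z_B\one\{B\text{ heavy}\}.
\]
Let $E'$ be the event that neither $W$ nor any interval containing it is heavy. For non-negative numbers $y_i$ we have $\prod_iy_i\ge1-\sum_i(1-y_i)^+$. Therefore
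\[
\prod_i(V_i-V_i')\ge\one_{E'}-\sum_i|V_i-1|-\one_{E'}\sum_iV_i' .
\]
We take expectations of the three terms under $\PP_0$ and over $W$.
\begin{itemize}
\item If $E'$ fails, then $W$ lies in a topmost interval. By \eqref{eq:pi}, the first term has mean at least $3/4$.
\item The variables $Z_B-1$ are martingale differences. By \eqref{eq:mom}, $\E_0|V_i-1|\le\sqrt{e^I/g}$.
\item On $E'$, every heavy $j$-interval in $W$ is topmost. So the third term has mean at most $S\,\E_0[Z_B\one\{B\text{ topmost}\}]$, where $B$ is a uniformly chosen $j$-interval. By H\"older's inequality and \eqref{eq:mom}, this is at most $Se^{(p-1)I/2}\pi_j^{1-1/p}$.
\end{itemize}
Consequently, for every $p>1$,
\[
\PP(E)\ge\frac34-S\sqrt{e^I/g}-Se^{(p-1)I/2}H^{-1+1/p}.
\]
For both choices of $(S,I)$, the middle term tends to $0$ as $T\to\infty$. For the first choice take $p=2$. The last term is then $\lambda^{1/4}H^{-1/2}$, which tends to $0$. For the second choice take $p=\ln\lambda$. Then $H^{1/p}\le e$, so the last term is at most $e^{3/2}/40<1/8$. In both cases $\PP(E)\ge1/2$ for $T\ge T_0$.
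\end{proof}

\begin{theorem}\label{thm:known}
Under Conditions~\ref{c1} and~\ref{c2}, for all $d\ge1$ and $2\le\Delta\le T$,
\[
c\,\Psi\le\cR^\star(T,\Delta)\le C\,\Psi,\qquad
\Psi=\min\Big\{T,\ \sqrt{d\,\big(d+\ln\ln(16T/\Delta)\big)\,\Delta T}\Big\}.
\]
The upper bound is attained by $MKW$.
\end{theorem}
\begin{proof}
For the upper bound, let $\kappa$ and $\ell$ be the least powers of two with
\[
\kappa\ge A^3,\qquad\ell\ge d+\ln\big(\kappa\ln(16T/\Delta)\big)+3 .
\]
Let $J=\max\{1,M\}$, with $M$ as in Lemma~\ref{lem:upper}. Then $J+1\le\ln(16T/\Delta)$, so \eqref{eq:par} holds. Since $\kappa N\le Cd(d+\ln\ln(16T/\Delta))$, Lemma~\ref{lem:upper} gives the claim.

For the lower bound, put $\psi(n)=\min\{n,\sqrt{d(d+\ln\ln(16n))n}\}$. We first show that over any horizon $n$, every rule has regret at least $c\psi(n)$ on some sequence with at most two episodes. Suppose that $n$ exceeds a suitable constant and that $d\le\ln\ln n$. Apply Lemma~\ref{lem:hide} with horizon $n$, the first choice of $(S,I)$, and $R=\sqrt{dn\ln\ln n}$. Either the regret on $f^0$ exceeds $R$, or the regret on some two-episode sequence is at least $R/512$. In all other cases $\ln\ln(16n)\le Cd$, and Lemma~\ref{lem:assouad} suffices.

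Now take $k=\lfloor\Delta/2\rfloor\ge\Delta/3$ consecutive periods of length $n=\lfloor T/k\rfloor\ge T/\Delta$, and fix the functions one period at a time. Once the earlier periods are fixed, their history can be regarded as internal randomization, so the given rule acts in the next period as a randomized rule with horizon $n$. Choose for that period a sequence with at most two episodes and regret at least $c\psi(n)$. After the last period, keep the function unchanged. The resulting sequence has at most $\Delta$ episodes, and its regret is at least $ck\psi(n)\ge c\Delta\psi(T/\Delta)/3=c\Psi/3$.
\end{proof}

For fixed $d$, regret $o(T)$ is thus achievable exactly when $\Delta=o(T)$, which is the sufficient condition of~\cite{sb}. By \eqref{eq:one} and Lemma~\ref{lem:assouad}, the minimax regret has order $\sqrt T$ with no change. With one change it has order $\sqrt{T\ln\ln T}$.

\section{Regret Analysis when $\Delta$ is Unknown}
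Let $MKW^\circ$ be $MKW$ with the following parameters, none of which depends on $\Delta$. Take $J=\lceil\ln T\rceil$, let $\kappa$ be the least power of two with $\kappa\ge A^3\sqrt{J+1}$, and let $\ell$ be the least power of two allowed by \eqref{eq:par}.

\begin{theorem}\label{thm:unknown}
Assume Conditions~\ref{c1} and~\ref{c2}, and let $T\ge T_0$.
\begin{enumerate}
\item[(a)] For all $d\ge1$ and all $1\le\Delta\le T$,
\[
\cR(T,\Delta,MKW^\circ)\le C(\ln T)^{1/4}\sqrt{d\,(d+\ln\ln T)\,\Delta T}.
\]
\item[(b)] If $d\le T^{1/8}$, then for every allocation rule $\cA$ there is a $\Delta$ with $1\le\Delta\le\ln T$ such that
\[
\cR(T,\Delta,\cA)\ge c\,\frac{(\ln T)^{1/4}}{(\ln\ln T)^{3/4}}\sqrt{d\Delta T}.
\]
\end{enumerate}
Consequently, for $d\le T^{1/8}$,
\begin{equation}\label{eq:price}
\frac{c\,(\ln T)^{1/4}}{(\ln\ln T)^{3/4}\sqrt{d+\ln\ln T}}\le\mathcal P(T)\le C(\ln T)^{1/4}\sqrt{\ln\ln T},
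\end{equation}
and $\mathcal P(T)=(\ln T)^{1/4+o(1)}$ for every fixed $d$.
\end{theorem}
\begin{proof}
(a) We have $J\ge M$, $\kappa^2\ge J+1$ and $\kappa N\le C\sqrt{\ln T}\,d(d+\ln\ln T)$. Apply Lemma~\ref{lem:upper}.

(b) Work in the units of Lemma~\ref{lem:hide}. Put $\Gamma=(\ln T)^{1/4}(\ln\ln T)^{-3/4}$ and $R=\Gamma\sqrt{dT}$. For large $T$ we have $T^{1/2}\le R\le T^{3/4}$. If the regret of $\cA$ on $f^0$ exceeds $R$, take $\Delta=1$. Otherwise apply Lemma~\ref{lem:hide} with the second choice of $(S,I)$, for which $\sqrt S\,I\ge c\Gamma^2$. With $\Delta=2S\le\ln T$, the regret on some sequence is at least
\[
\frac{SI\,dT}{256R}=\frac{\sqrt S\,I}{256\,\Gamma}\sqrt{dST}\ge c\,\Gamma\sqrt{d\Delta T}.
\]

The lower bound in \eqref{eq:price} follows from (b), the upper bound of Theorem~\ref{thm:known}, and \eqref{eq:one}. For the upper bound, Theorem~\ref{thm:known} and Lemma~\ref{lem:assouad} give $\cR^\star(T,\Delta)\ge c\min\{T,d\sqrt{\Delta T}\}$ for all $1\le\Delta\le T$. Combine this with (a) and the bound $\cR(T,\Delta,MKW^\circ)\le CT$.
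\end{proof}

\end{document}
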